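\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defeq}{\coloneqq}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
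\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Entropic Brenier maps are stable\\ in smoothed Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divol, Niles-Weed, and Pooladian proved that the entropic Brenier map is a Lipschitz function of the target measure for the $2$-Wasserstein distance, and found the optimal order of the Lipschitz constant. We show that, under the same hypotheses and with the same constant up to a universal factor, the Wasserstein distance can be replaced by a smaller metric, which compares the measures after Gaussian smoothing. The source measure may vary as well. The smoothing scale we obtain is optimal in every dimension $d\geq2$. The gain can be arbitrarily large: for discretized targets, the new bound converges faster than any power of the number of atoms, and for empirical measures it gives parametric rates with constants polynomial in the inverse regularization.
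\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\rho$ and $\nu$ be probability measures on $\R^d$ with finite second moments. Their \emph{$2$-Wasserstein distance} is defined by
\begin{align}\label{eq:w2}
W_2^2(\rho,\nu)\defeq\min_{\pi\in\Gamma(\rho,\nu)}\iint|x-z|^2\dd\pi(x,z)\,,
\end{align}
where $\Gamma(\rho,\nu)$ is the set of couplings. If $\rho$ has a density, the minimizer is induced by a map, the \emph{Brenier map} \citep{Bre91}. In computations one usually adds an entropic penalty of strength $\eps>0$ to \eqref{eq:w2} \citep{Cut13}. The conditional mean of $z$ given $x$ under the penalized minimizer is the \emph{entropic Brenier map} $T_\eps^{\rho,\nu}$ \citep{PNW21}. Since the marginals are almost always discretized or sampled, one needs to know how far these maps move when the marginals are perturbed.

For unregularized maps and bounded targets, the dependence is only H\"older in general \citep{DM23}. The optimal exponent in $W_2$ is now known to be $1/3$ for uniform sources on convex bodies \citep{OAI26} and for log-concave sources \citep[see, e.g.,][]{WW26}. It becomes $1$ when the reference potential is smooth and strongly convex \citep{MBNW24,BM25}.

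Entropic maps behave better. \citet{CCL24} proved a Lipschitz bound for compactly supported measures, with a constant exponential in $1/\eps$. The main theorem of \citet[Theorem 3.1]{DNP24} removes this exponential. It states that if the forward and backward entropic maps between $\rho$ and $\nu$ are Lipschitz on $\R^d$, with constants $a$ and $b$, then
\begin{align}\label{eq:dnp}
\|T_\eps^{\rho,\mu}-T_\eps^{\rho,\nu}\|_{L^2(\rho)}\leq\bigl(1+2\sqrt{ab}\bigr)\,W_2(\mu,\nu)
\end{align}
for every $\mu$ with finite second moment. When $\rho$ and $\nu$ are supported in a ball of radius $R$ one can take $a=b=R^2/\eps$, and those authors show that the resulting order $R^2/\eps$ is optimal.

The constant in \eqref{eq:dnp} thus leaves little room, but the metric leaves a great deal. If $\nu$ has a bounded density and $\mu$ has $n$ atoms, then $W_2(\mu,\nu)\gtrsim n^{-1/d}$, however the atoms are placed. This cost comes from very small scales, to which an entropic map should be almost insensitive. Indeed, the empirical entropic map is known to converge at the rate $n^{-1/2}$ \citep{RS25}. \citet{CCL24} account for this through a bound in dual Sobolev norms, but again with a constant exponential in $1/\eps$. We ask whether a weak metric is compatible with the sharp constant of \eqref{eq:dnp}, and at which length scale the map stops seeing the marginals.

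\subsection*{Contributions}
Let $g_t$ be the Gaussian measure $N(0,tI)$ on $\R^d$. For a length $\ell>0$, define
\begin{align}\label{eq:defW}
\sW_\ell(\mu,\nu)\defeq\sup_{t>0}\,e^{-\ell^2/(dt)}\,W_2(\mu*g_t,\nu*g_t)\,.
\end{align}
This is a metric, and $\sW_\ell\leq W_2$. Since $dt$ is the mean squared length of the noise, $\sW_\ell$ discounts exponentially any difference between $\mu$ and $\nu$ that is visible only at scales below $\ell$.

Our main result (Theorem~\ref{thm:main}) shows that, under the hypotheses of \eqref{eq:dnp},
\begin{align}\label{eq:intro_main}
\|T_\eps^{\rho,\mu}-T_\eps^{\rho,\nu}\|_{L^2(\rho)}\leq C\bigl(1+\sqrt{ab}\bigr)\,\sW_{c\sqrt{\eps/b}}(\mu,\nu)\,,
\end{align}
where $c,C>0$ are universal. In particular they do not depend on the dimension. The smoothing scale is of order $\eps/R$ for bounded measures, and of order $\sqrt\eps$ when $b$ is of order one. The theorem also lets the source vary, and it still assumes regularity only of the reference pair $(\rho,\nu)$.

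The bound \eqref{eq:intro_main} is tight in three respects (Proposition~\ref{prop:tight}). For every $d\geq2$, the factor $\sqrt{ab}$ is needed. Enlarging the smoothing scale by a factor $L$ enlarges the constant by a factor of order at least $L$. Finally, the supremum in \eqref{eq:defW} cannot be replaced by a single value of $t$, whatever the constant.

We give two applications in Section~\ref{sec:app}. First, every target in a ball of radius $R$ can be replaced by a measure with
\begin{align*}
O_d\Bigl(\bigl(R^2\eps^{-1}\log(1/\eta)\bigr)^d\Bigr)
\end{align*}
atoms while changing the entropic map by at most $\eta R$, for all sources in that ball at once. For a target with a bounded density, \eqref{eq:dnp} requires at least of order $\eta^{-d}$ atoms. Second, for $n$ samples from regular $k$-dimensional measures, $k\geq3$, we obtain a mean squared error of order at most $\eps^{-k}/n$, where a bound in $W_2$ gives at best $n^{-2/k}$.

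The proof differs from that of \eqref{eq:dnp}. The Lipschitz bounds imply that the density of the entropic coupling extends holomorphically to a tube in $\CC^d$. Averaging over a stopped complex Brownian motion leaves holomorphic functions unchanged, while it smooths the marginals. We use this to bound the second-order remainder of the entropic cost in terms of $\sW_\ell$, and deduce the stability of the maps by convexity.

\section{Background on optimal transport}\label{sec:background}
\subsection{Optimal transport and Gaussian smoothing}
We write $\cP_2$ for the set of probability measures on $\R^d$ with finite second moment, and set $W^{(t)}(\mu,\nu)\defeq W_2(\mu*g_t,\nu*g_t)$. The function $W_2^2$ is jointly convex under mixtures \citep[Theorem 4.8]{Vil09}. Hence $W^{(t)}$ is nonincreasing in $t$ and bounded by $W_2$. Since convolution with $g_t$ is injective, $\sW_\ell$ is a metric on $\cP_2$. It is nonincreasing in $\ell$, and for every $t>0$,
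\begin{align}\label{eq:sandwich}
e^{-\ell^2/(dt)}W^{(t)}\leq\sW_\ell\leq\max\bigl\{W^{(t)},\,e^{-\ell^2/(dt)}W_2\bigr\}\leq W_2\,.
\end{align}
Dilating both measures and the length $\ell$ by a factor $\lambda$ multiplies $\sW_\ell$ by $\lambda$. In examples we use the inequality of \citet{Tal96}, in the form
\begin{align}\label{eq:talagrand}
W_2^2(\mu,g_t)\leq2t\KL(\mu\|g_t)\leq2t\log\bigl(1+\chi^2(\mu\|g_t)\bigr)\,.
\end{align}

\subsection{Entropic optimal transport}\label{sec:eot}
After the second moments are removed, the entropic problem between $\rho,\nu\in\cP_2$ reads
\begin{align*}
\cC_\eps(\rho,\nu)\defeq\max_{\pi\in\Gamma(\rho,\nu)}\iint\langle x,z\rangle\dd\pi(x,z)-\eps\KL(\pi\|\rho\otimes\nu)\,.
\end{align*}
We recall some standard facts \citep[see][]{Nut21,DNP24}. There is a unique maximizer $\pi_\eps^{\rho,\nu}$, and
\begin{align}\label{eq:dual}
\cC_\eps(\rho,\nu)=\min_{f\in L^1(\rho)}\int f\dd\rho+\eps\int\log\Bigl(\int e^{(\langle x,z\rangle-f(x))/\eps}\dd\rho(x)\Bigr)\dd\nu(z)\,.
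\end{align}
The density of $\pi_\eps^{\rho,\nu}$ with respect to $\rho\otimes\nu$ is
\begin{align*}
\gamma(x,z)\defeq e^{(\langle x,z\rangle-\phi(x)-\psi(z))/\eps}\,.
\end{align*}
The \emph{entropic Brenier potentials} $\phi,\psi:\R^d\to\R\cup\{+\infty\}$ are convex, are unique up to opposite additive constants, and satisfy, for all $x,z\in\R^d$,
\begin{align}\label{eq:schrodinger}
e^{\phi(x)/\eps}=\int e^{(\langle x,z\rangle-\psi(z))/\eps}\dd\nu(z)\,,\qquad
e^{\psi(z)/\eps}=\int e^{(\langle x,z\rangle-\phi(x))/\eps}\dd\rho(x)\,.
\end{align}
For $(X,Z)\sim\pi_\eps^{\rho,\nu}$, the entropic Brenier map is $T_\eps^{\rho,\nu}(x)\defeq\E[Z\mid X=x]$. It belongs to $L^2(\rho)$. If the potentials are finite everywhere, then the conditional laws $\gamma(x,\cdot)\nu$ and $\gamma(\cdot,z)\rho$ are defined for all $x$ and $z$, and
\begin{align}\label{eq:hessian}
\nabla\phi=T_\eps^{\rho,\nu}\,,\quad\nabla^2\phi(x)=\eps^{-1}\Cov(Z\mid X=x)\,,\quad\nabla^2\psi(z)=\eps^{-1}\Cov(X\mid Z=z)\,.
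\end{align}
For $a,b>0$, we call the pair $(\rho,\nu)$ \emph{$(a,b)$-regular} if $\phi$ and $\psi$ are finite on $\R^d$ and satisfy $\nabla^2\phi\preceq aI$ and $\nabla^2\psi\preceq bI$. In the notation of \citet{DNP24}, this says that $H_{\max}(\phi)\leq\eps a$ and $H_{\max}(\psi)\leq\eps b$. The symbols $\phi,\psi,\gamma$ always refer to the reference pair $(\rho,\nu)$, and we denote the perturbed pair by $(\sigma,\mu)$.

Applying a Markov kernel to each coordinate of a coupling cannot increase its relative entropy with respect to the product of its marginals. As observed by \citet{EN22}, it follows that $\cC_\eps$ is continuous on $\cP_2\times\cP_2$ for $W_2$. Applying the map $x\mapsto x+w(x)$ to the first coordinate of $\pi_\eps^{\sigma,\mu}$ also gives, for every vector field $w\in L^2(\sigma)$,
\begin{align}\label{eq:convex}
\cC_\eps\bigl((\mathrm{id}+w)_\sharp\sigma,\mu\bigr)\geq\cC_\eps(\sigma,\mu)+\int\langle w,T_\eps^{\sigma,\mu}\rangle\dd\sigma\,.
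\end{align}
Finally, dividing $X$ by $\lambda>0$ and $Z$ by $\lambda'>0$ produces another entropic problem, with parameters
\begin{align}\label{eq:scaling}
(\eps,a,b)\longmapsto\bigl(\eps/(\lambda\lambda'),\ a\lambda/\lambda',\ b\lambda'/\lambda\bigr)\,.
\end{align}
The cost and the potentials are divided by $\lambda\lambda'$, and the map is divided by $\lambda'$.

\subsubsection*{Related work in entropic optimal transport}
\paragraph{Stability.} \citet{CCGT23} bound the relative entropy between entropic couplings using weighted $\dot H^{-1}$ norms, which are linearizations of $W_2$. Under semiconcavity assumptions, \citet{CCGT24} and \citet{GT25} control couplings, and gradients and Hessians of potentials, by bounds involving the $W_2$ distance between the targets. \citet{KW26} let both marginals vary and compare the entropic map with a regular unregularized map; their bound on the squared error is the sum of two squared $W_2$ distances and a term of order $\eps$. None of these bounds discounts small scales. For smooth unregularized problems, \citet{GMS26} prove stability of the potentials in a weak dual norm.

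\paragraph{Smoothed distances.} The distances $W^{(t)}$ have been studied for their parametric sampling rates \citep{GGNP20,NGK21} and for their decay when moments agree \citep{CNW22}. We are not aware of an earlier stability bound for entropic maps in terms of these distances.

\subsection{A transport inequality for holomorphic functions}\label{sec:transport}
Our main tool transfers integrals of holomorphic functions from one measure to another, at a price $\sW_\ell^2$. It plays the role that the dimension-free Harnack inequality of \citet{Wan97} plays for $W_2^2$. The facts we use about complex Brownian motion are classical.

On $\CC^d$, we write $|\cdot|$ for the Hermitian norm and $\langle u,v\rangle=\sum_ju_jv_j$ for the bilinear pairing. Let $\TT_\delta\defeq\{u\in\CC^d:|\Im u|\leq\delta\}$. Let $\cA_\delta$ be the class of functions $\Phi$ that are holomorphic near $\TT_\delta$ and satisfy $|\Phi(u)|\leq Me^{M|u|}$ on $\TT_\delta$ for some $M$. We set
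\begin{align*}
[\Phi]_\delta(y)\defeq\sup_{u\in\TT_\delta}e^{-|u|^2/\delta^2}\,|\Phi(y+u)-\Phi(y)|\,,\qquad N_\delta\Phi(y)\defeq|\Phi(y)|^2+[\Phi]_\delta(y)^2\,,
\end{align*}
whenever $\Phi$ is defined on $y+\TT_\delta$. For $\Phi\in\cA_\delta$, the function $\log N_\delta\Phi$ is lower semicontinuous on $\R^d$ and bounded above by a multiple of $1+|y|$. Its integral against a measure in $\cP_2$ is therefore well defined in $[-\infty,\infty)$.

\begin{lemma}\label{lem:cauchy}
Let $G$ be holomorphic near $\TT_\delta$, with $|G(u)|\leq se^{|u|^2/\delta^2}$ on $\TT_\delta$. Then
\begin{align}
|G(u)-G(v)|&\leq4s\,\delta^{-1}|u-v|\,e^{2\max\{|u|,|v|\}^2/\delta^2}&&(u,v\in\TT_{\delta/2})\,,\label{eq:cauchy1}\\
e^{-|u|^2/\delta'^2}|G(u)-G(0)|&\leq4s\,\delta'/\delta&&(u\in\TT_{\delta'},\ \delta'\leq\delta/2)\,.\label{eq:cauchy2}
\end{align}
The same holds if $G$ depends on an additional variable and the modulus is replaced by an $L^2$ norm in that variable.
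\end{lemma}
\begin{proof}
Cauchy's formula on discs of radius $\delta/2$ bounds the derivative of $G$ at $p\in\TT_{\delta/2}$, in any unit direction, by $2s\delta^{-1}e^{(|p|/\delta+1/2)^2}\leq4s\delta^{-1}e^{2|p|^2/\delta^2}$. Integrating along a segment gives \eqref{eq:cauchy1}. Then \eqref{eq:cauchy2} follows from $2/\delta^2\leq1/(2\delta'^2)$ and $re^{-r^2/(2\delta'^2)}\leq\delta'$. For the $L^2$ version, use Minkowski's inequality in the two integrals.
\end{proof}

\begin{lemma}\label{lem:noise}
For every $\theta>0$ there is a random vector $\xi\in\TT_\theta$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\E e^{|\xi|^2/(4\theta^2)}\leq2$.
\item If $F$ is a vector of finitely many functions in $\cA_\theta$ and $y\in\R^d$, then $F(y)=\E F(y+\xi)$ and $\log|F(y)|\leq\E\log|F(y+\xi)|$.
\item For $\alpha,\alpha'\in\cP_2$, there are random vectors $Y,U,Y',U'$ such that $(Y,U-Y)$ has law $\alpha\otimes\mathrm{Law}(\xi)$, $(Y',U'-Y')$ has law $\alpha'\otimes\mathrm{Law}(\xi)$, and $\E|U-U'|^2\leq3\,\sW_{\theta/4}^2(\alpha,\alpha')$.
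\end{enumerate}
\end{lemma}
\begin{proof}
Let $B,B'$ be independent standard Brownian motions in $\R^d$, and put
\begin{align*}
\tau\defeq\min\bigl\{\theta^2/d,\ \inf\{t:|B'_t|=\theta\}\bigr\}\,,\qquad\xi\defeq B_\tau+iB'_\tau\,.
\end{align*}
Given $B'$, the vector $B_\tau$ has law $g_\tau$. By Bernoulli's inequality,
\begin{align}\label{eq:gaussmgf}
\E e^{|B_1|^2/(4d)}=\bigl(1-\tfrac1{2d}\bigr)^{-d/2}\leq\sqrt2\,.
\end{align}
The expectation in (i) is therefore at most $e^{1/4}\sqrt2\leq2$.

For (ii), note that $F$ is harmonic and that $\log(\eta+|F|^2)$ is smooth and subharmonic for $\eta>0$. By It\^o's formula, their values along $y+B_{t\wedge\tau}+iB'_{t\wedge\tau}$ form a local martingale and a local submartingale. The growth condition and the boundedness of $\tau$ show that both processes are dominated by an integrable variable. Take expectations and let $\eta\downarrow0$.

For (iii), we first bound the tail of $\zeta\defeq\theta^2/(d\tau)$. For $r>1$ and $t=\theta^2/(dr)$, Doob's inequality and \eqref{eq:gaussmgf} give
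\begin{align*}
\mathbb P(\zeta\geq r)=\mathbb P\Bigl(\sup_{s\leq t}|B'_s|\geq\theta\Bigr)\leq e^{-\theta^2/(4dt)}\,\E e^{|B'_t|^2/(4dt)}\leq\sqrt2\,e^{-r/4}\,.
\end{align*}
The final bound exceeds one for $r\leq1$, so it holds for all $r\geq0$. Thus $\E e^{\zeta/8}\leq1+\sqrt2$. Now condition on $B'$ and use the convexity of $W_2^2$ on $\CC^d=\R^{2d}$:
\begin{align*}
W_2^2\bigl(\alpha*\mathrm{Law}(\xi),\alpha'*\mathrm{Law}(\xi)\bigr)\leq\E\,W^{(\tau)}(\alpha,\alpha')^2\leq\sW_{\theta/4}^2(\alpha,\alpha')\,\E e^{\zeta/8}\,.
\end{align*}
Take an optimal coupling $(U,U')$ of the two laws on the left, and attach $Y$ and $Y'$ by the gluing lemma.
\end{proof}

\begin{prop}[Transport inequality]\label{prop:transport}
Let $\alpha,\alpha'\in\cP_2$ and $\delta>0$. There is a function $\omega\geq0$ on $\R^d$, with
$\int\omega\dd\alpha'\leq804\,\delta^{-2}\,\sW^2_{\delta/64}(\alpha,\alpha')$, such that every $\Phi\in\cA_\delta$ satisfies
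\begin{align}
\int e^{-\omega}N_{\delta/16}\Phi\dd\alpha'&\leq\int N_\delta\Phi\dd\alpha\,,\label{eq:transport1}\\
\int\log N_{\delta/16}\Phi\dd\alpha'&\leq\int\log N_\delta\Phi\dd\alpha+\int\omega\dd\alpha'\,.\label{eq:transport2}
\end{align}
\end{prop}
It will matter that $\omega$ does not depend on $\Phi$, and that the constant in \eqref{eq:transport1} is exactly one.
\begin{proof}
By dilation we may assume that $\delta=1$. Apply Lemma~\ref{lem:noise} with $\theta=1/16$, and write
\begin{align*}
\xi=U-Y\,,\qquad r=|U-U'|\,,\qquad s=[\Phi]_1(Y)\,,\qquad V=4\theta s\,e^{6|\xi|^2}\,.
\end{align*}
We use \eqref{eq:cauchy1} for $G=\Phi(Y+\cdot)-\Phi(Y)$. Since $|U'-Y|\leq|\xi|+r$, we get, for $u\in\TT_\theta$,
\begin{align*}
|\Phi(U')-\Phi(U)|\leq(r/\theta)\,Ve^{6r^2}\,,\qquad|\Phi(U'+u)-\Phi(U')|\leq4s|u|\,e^{6(|\xi|^2+r^2+|u|^2)}\,.
\end{align*}
By Cauchy--Schwarz, the first bound gives $|\Phi(U')|^2\leq e^{12r^2}(1+r^2/\theta^2)(|\Phi(U)|^2+V^2)$. The second gives $[\Phi]_\theta(U')\leq Ve^{6r^2}$. As $12+\theta^{-2}=268$, we obtain
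\begin{align}\label{eq:pointwise}
N_\theta\Phi(U')\leq e^{268r^2}\,\Xi\,,\qquad\text{where }\Xi\defeq|\Phi(U)|^2+2V^2\,.
\end{align}

We first average $\Xi$ given $Y$. Lemma~\ref{lem:noise}(ii) gives $\E[\Phi(U)\mid Y]=\Phi(Y)$, and \eqref{eq:cauchy1} gives $|\Phi(U)-\Phi(Y)|\leq4s|\xi|e^{2|\xi|^2}$. Hence
\begin{align*}
\E[\Xi\mid Y]\leq|\Phi(Y)|^2+s^2\,\E\bigl[16|\xi|^2e^{4|\xi|^2}+32\theta^2e^{12|\xi|^2}\bigr]\,.
\end{align*}
Since $|\xi|^2\leq3\theta^2e^{|\xi|^2/(8\theta^2)}$, the last expectation is at most $80\theta^2\,\E e^{|\xi|^2/(4\theta^2)}\leq160\theta^2<1$. Thus
\begin{align}\label{eq:givenY}
\E[\Xi\mid Y]\leq N_1\Phi(Y)\,.
\end{align}

Next we average given $Y'$. Fix $u\in\TT_\theta$ and apply Lemma~\ref{lem:noise}(ii) to
\begin{align*}
F(v)=\Bigl(\Phi(v),\ e^{-|u|^2/\theta^2}\bigl(\Phi(v+u)-\Phi(v)\bigr)\Bigr)\,.
\end{align*}
We have $|F|^2\leq N_\theta\Phi$ on $\TT_\theta$. Taking the supremum over $u$ and using \eqref{eq:pointwise}, we find
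\begin{align}\label{eq:givenYprime}
\log N_\theta\Phi(Y')\leq\E[\log N_\theta\Phi(U')\mid Y']\leq\omega(Y')+\E[\log\Xi\mid Y']\,,
\end{align}
where $\omega(y)\defeq268\,\E[r^2\mid Y'=y]$. The bound on $\int\omega\dd\alpha'$ follows from Lemma~\ref{lem:noise}(iii).

Exponentiating \eqref{eq:givenYprime} and using Jensen's inequality shows that the left side of \eqref{eq:transport1} is at most $\E\,\Xi$. So \eqref{eq:givenY} proves \eqref{eq:transport1}. For \eqref{eq:transport2}, take expectations in \eqref{eq:givenYprime} and use $\E\log\Xi\leq\E\log\E[\Xi\mid Y]$ together with \eqref{eq:givenY}.
\end{proof}

\section{Main results}\label{sec:main}
From now on $c\defeq2^{-19}$, and $C$ denotes a universal constant whose value may change from line to line.

\begin{theorem}[Stability in smoothed Wasserstein distance]\label{thm:main}
Let $\eps>0$ and $\rho,\nu,\sigma,\mu\in\cP_2$. Suppose that $(\rho,\nu)$ is $(a,b)$-regular, with $ab\geq1$. Then
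\begin{align*}
\|T_\eps^{\sigma,\mu}-T_\eps^{\rho,\nu}\|_{L^2(\sigma)}\leq C\Bigl(a\,\sW_{c\sqrt{\eps/a}}(\sigma,\rho)+\sqrt{ab}\;\sW_{c\sqrt{\eps/b}}(\mu,\nu)\Bigr)\,.
\end{align*}
\end{theorem}

\begin{remark}\label{rmk:compare}
The condition $ab\geq1$ is no restriction, because $a$ may be replaced by $\max\{a,1/b\}$. Doing so and taking $\sigma=\rho$ gives \eqref{eq:intro_main} for every $(a,b)$-regular pair. By \eqref{eq:sandwich}, this implies \eqref{eq:dnp} up to a universal factor. We have not optimized $c$ or $C$, and \eqref{eq:dnp} has the better numerical constant when $\sW_\ell(\mu,\nu)$ is close to $W_2(\mu,\nu)$.
\end{remark}

Each special case treated by \citet{DNP24} improves in the same way.

\begin{corollary}[Bounded measures]\label{cor:bounded}
Let $\rho,\nu$ be supported in $B(0;R)$, let $\sigma,\mu\in\cP_2$, and put $\ell=c\eps/\sqrt{R^2+\eps}$. Then
\begin{align*}
\|T_\eps^{\sigma,\mu}-T_\eps^{\rho,\nu}\|_{L^2(\sigma)}\leq C\Bigl(1+\frac{R^2}\eps\Bigr)\bigl(\sW_\ell(\sigma,\rho)+\sW_\ell(\mu,\nu)\bigr)\,.
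\end{align*}
If $\sigma$ and $\mu$ are also supported in $B(0;R)$, the same bound holds in $L^2(\rho)$.
\end{corollary}
\begin{proof}
The potentials are finite by \eqref{eq:schrodinger}, and \eqref{eq:hessian} allows us to take $a=b=1+R^2/\eps$. For the last claim, exchange the two pairs.
\end{proof}

\begin{corollary}[Smooth potentials]\label{cor:smooth}
Let $\rho,\nu,\mu\in\cP_2$, and suppose that $\phi$ is finite and $T_\eps^{\rho,\nu}$ is $\Lambda$-Lipschitz on $\R^d$. If $\rho$ is supported in $B(0;R)$, then
\begin{align*}
\|T_\eps^{\rho,\mu}-T_\eps^{\rho,\nu}\|_{L^2(\rho)}\leq C\bigl(1+\sqrt{\Lambda R^2/\eps}\bigr)\,\sW_{c\eps/R}(\mu,\nu)\,.
\end{align*}
If instead $\psi$ is finite and the backward map $\nabla\psi$ is $1/\lambda$-Lipschitz on $\R^d$, then
\begin{align*}
\|T_\eps^{\rho,\mu}-T_\eps^{\rho,\nu}\|_{L^2(\rho)}\leq C\bigl(1+\sqrt{\Lambda/\lambda}\bigr)\,\sW_{c\sqrt{\lambda\eps}}(\mu,\nu)\,.
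\end{align*}
\end{corollary}
\begin{proof}
Use Remark~\ref{rmk:compare} with $a=\Lambda$, and with $b=R^2/\eps$ or $b=1/\lambda$.
\end{proof}

The hypotheses of the second bound hold uniformly in $\eps$ when $\rho$ and $\nu$ are strongly log-concave and their log-densities have bounded Hessians \citep{CP23}. We now show that the target cannot be smoothed substantially more than in Theorem~\ref{thm:main}.

\begin{prop}[Tightness]\label{prop:tight}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For all $d\geq2$ and $\eps,a,b>0$, there are an $(a,b)$-regular pair $(\rho,\nu)$ and a measure $\mu\neq\nu$ such that, for every $\ell>0$,
\begin{align*}
\|T_\eps^{\rho,\mu}-T_\eps^{\rho,\nu}\|_{L^2(\rho)}\geq C^{-1}\sqrt{ab}\,\max\Bigl\{1,\frac{\ell}{\sqrt{\eps/b}}\Bigr\}\,\sW_\ell(\mu,\nu)\,.
\end{align*}
\item For $d=\eps=1$, there is a $(1,1)$-regular pair $(\rho,\nu)$ such that, for every $\ell>\pi/\sqrt8$,
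\begin{align*}
\sup_{\mu\in\cP_2,\ \mu\neq\nu}\frac{\|T_\eps^{\rho,\mu}-T_\eps^{\rho,\nu}\|_{L^2(\rho)}}{\sW_\ell(\mu,\nu)}=\infty\,.
\end{align*}
The same holds with $W^{(t)}$ in place of $\sW_\ell$, for every fixed $t>0$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) By \eqref{eq:scaling} we may take $\eps=1$, $b=2$ and $a=\kappa^2$ with $\kappa>0$. Put $n=d-1$ and write $x=(x_1,x')\in\R\times\R^n$. Let $Q$ be uniform on $\{\pm n^{-1/2}\}^n$, and set
\begin{align*}
\rho&=\delta_0\otimes\bigl(\tfrac12\delta_0+\tfrac12N(0,I_n)\bigr)\,,\\
\nu&=\tfrac12\delta_{(\kappa,0)}+\tfrac12\delta_{(-\kappa,0)}\,,\qquad\mu=\tfrac12\,\delta_\kappa\otimes Q+\tfrac12\delta_{(-\kappa,0)}\,.
\end{align*}
The functions $\phi(x)=\log\cosh(\kappa x_1)$ and $\psi(z)=\log(\frac12+\frac12e^{|z'|^2/2})$ solve \eqref{eq:schrodinger}. We have $\nabla^2\phi\preceq\kappa^2I$ and $\nabla^2\psi\preceq(1+|z'|^2e^{-|z'|^2/2})I\preceq2I$. Moreover, $T_\eps^{\rho,\nu}=0$ on the support of $\rho$.

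By symmetry under sign changes, the target potential of $(\rho,\mu)$ is constant on the support of $\delta_\kappa\otimes Q$. So there is $\lambda>0$ such that the first coordinate of $T_\eps^{\rho,\mu}(0,x')$ equals
\begin{align*}
\kappa\,\frac{\lambda M(x')-1}{\lambda M(x')+1}\,,\qquad\text{where }M(x')=\prod_{j=1}^n\cosh\bigl(x'_j/\sqrt n\bigr)\geq1+\frac{|x'|^2}{2n}\,.
\end{align*}
We have $M=1$ with $\rho$-probability $1/2$. By the Paley--Zygmund inequality applied to $|x'|^2$, we have $M\geq5/4$ with $\rho$-probability at least $1/24$. On one of these two events, $|\log(\lambda M)|\geq\frac12\log\frac54$. Hence $\|T_\eps^{\rho,\mu}\|_{L^2(\rho)}\geq\kappa/C$.

On the other hand, on $\R^n$ we have $1+\chi^2(Q*g_t\|g_t)=\cosh(1/(nt))^n\leq e^{1/(2nt^2)}$. Convexity and \eqref{eq:talagrand} give $W^{(t)}(\mu,\nu)^2\leq1/(2nt)\leq1/(dt)$. Since also $W_2(\mu,\nu)\leq1$, we get $\sW_\ell(\mu,\nu)\leq\min\{1,1/\ell\}$. This proves (i).

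(ii) Take $\rho=\frac12(\delta_{-1}+\delta_1)$ and $\nu=g_1$. For every symmetric target $\mu$, the target potential is $\log\cosh$, and $T_\eps^{\rho,\mu}(\pm1)=\pm\int y\tanh y\dd\mu(y)$. In particular $\psi''\leq1$. Also $\phi''\leq1$, by \eqref{eq:hessian} and the Brascamp--Lieb inequality. For $k>0$, let $\mu_k$ have density $1+\frac12(\cos(ky)-e^{-k^2/2})$ with respect to $\nu$. Then
\begin{align*}
\|T_\eps^{\rho,\mu_k}-T_\eps^{\rho,\nu}\|_{L^2(\rho)}=\tfrac12\bigl|\widehat G(k)-e^{-k^2/2}\widehat G(0)\bigr|\,,\qquad G(y)\defeq\frac{y\tanh y}{\sqrt{2\pi}}\,e^{-y^2/2}\,.
\end{align*}
With $s=t/(1+t)$, the density of $\mu_k*g_t$ with respect to $g_{1+t}$ is a constant plus $\frac12e^{-k^2s/2}\cos(ky/(1+t))$. By \eqref{eq:talagrand}, $W^{(t)}(\mu_k,\nu)\leq e^{-k^2s/2}$ for $t\leq1$. Using $1/t=1/s-1$ for $t\leq1$, and monotonicity for $t\geq1$, we obtain
\begin{align*}
\sW_\ell(\mu_k,\nu)\leq\max\bigl\{e^{\ell^2-\sqrt2\ell k},\,e^{-k^2/4}\bigr\}\,.
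\end{align*}
If the supremum in (ii) were finite, we would have $\widehat G(k)=O(e^{-\sqrt2\ell|k|})$. By Fourier inversion, $G$ would extend holomorphically to the strip $|\Im y|<\sqrt2\ell$. But $G$ has a pole at $i\pi/2$, which lies in this strip. The last claim follows from \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We study the difference between the entropic cost and its linearization at the reference pair,
\begin{align*}
\cR(\sigma,\mu)\defeq\cC_\eps(\sigma,\mu)-\int\phi\dd\sigma-\int\psi\dd\mu\,.
\end{align*}
The same quantity, with $\eps=0$, underlies the arguments of \citet{MBNW24} and \citet{BM25}. Most of the work goes into the following estimate.

\begin{theorem}[Second-order remainder of the entropic cost]\label{thm:cost}
Under the hypotheses of Theorem~\ref{thm:main},
\begin{align*}
|\cR(\sigma,\mu)|\leq C\Bigl(a\,\sW^2_{c\sqrt{\eps/a}}(\sigma,\rho)+b\,\sW^2_{c\sqrt{\eps/b}}(\mu,\nu)\Bigr)\,.
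\end{align*}
\end{theorem}

We begin with two reductions. Both sides are continuous in $(\sigma,\mu)$ for $W_2$, because $\phi$ and $\psi$ have at most quadratic growth. So we may assume that $\sigma$ and $\mu$ are finitely supported. Both sides also transform in the same way under \eqref{eq:scaling}. Taking $\lambda=\sqrt{\eps/a}$ and $\lambda'=\sqrt{\eps/b}$, we may assume that
\begin{align}\label{eq:normal}
a=b=\eps\geq1\,.
\end{align}
These assumptions are in force until Theorem~\ref{thm:cost} is proved. Our goal becomes
\begin{align*}
\eps^{-1}|\cR(\sigma,\mu)|\leq CD\,,\qquad D\defeq\sW_c^2(\sigma,\rho)+\sW_c^2(\mu,\nu)\,.
\end{align*}
For a measure $\beta$, write $K[\beta](y)\defeq\int\gamma(x,y)\dd\beta(x)$. Substituting $\phi-\eps f$ for $f$ in \eqref{eq:dual} gives, for any $\alpha,\alpha'\in\cP_2$,
\begin{align}\label{eq:Rdual}
\eps^{-1}\cR(\alpha,\alpha')=\min_{f\in L^1(\alpha)}\int\log K[e^f\alpha]\dd\alpha'-\int f\dd\alpha\,.
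\end{align}
To apply Proposition~\ref{prop:transport} to this formula, we extend $\gamma$ to complex arguments.

\begin{lemma}\label{lem:kernel}
The function $\gamma$ extends holomorphically to a neighborhood of $\TT_1\times\TT_1$, and $|\gamma(v,u)|\leq4e\,\gamma(\Re v,\Re u)$ on $\TT_1\times\TT_1$. For real $x,y$ and $u,v\in\TT_1$, put
\begin{align*}
L_u(x,y)\defeq\frac{\gamma(x,y+u)}{\gamma(x,y)}\,,\qquad L'_v(x,y)\defeq\frac{\gamma(x+v,y)}{\gamma(x,y)}\,.
\end{align*}
Then
\begin{gather}
\int L_u(x,y)\gamma(x,y)\dd\rho(x)=1\,,\qquad|L_u(x,y)|^2\gamma(x,y)\leq4e^{|u|^2}\gamma(x,y+2\Re u)\,,\label{eq:L}\\
\gamma(x+v,y+u)=\gamma(x,y)\,L_u(x,y)\,L'_v(x,y)\,e^{\langle u,v\rangle/\eps}\,.\label{eq:product}
\end{gather}
The analogue of \eqref{eq:L} holds for $L'_v$ and $\nu$.
\end{lemma}
\begin{proof}
The function $M(u)=\int e^{(\langle x,u\rangle-\phi(x))/\eps}\dd\rho(x)$ is entire and equals $e^{\psi/\eps}$ on $\R^d$. Let $y,h\in\R^d$ and $X\sim\gamma(\cdot,y)\rho$. By \eqref{eq:hessian} and \eqref{eq:normal}, $\Cov(X/\eps)\preceq I$. Therefore
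\begin{align*}
\frac{|M(y+ih)|}{M(y)}=\bigl|\E e^{i\langle X-\E X,h\rangle/\eps}\bigr|\geq\E\cos\bigl(\langle X-\E X,h\rangle/\eps\bigr)\geq1-\frac{|h|^2}2\,.
\end{align*}
Thus $e^{-\psi/\eps}$ extends to the function $1/M$, which is holomorphic near $\TT_1$ and satisfies $|1/M(u)|\leq2e^{-\psi(\Re u)/\eps}$ on $\TT_1$. The same argument applies to $\phi$. This gives the extension of $\gamma$ and its bound. The identity \eqref{eq:product} and the first part of \eqref{eq:L} follow from the definitions.

For the second part of \eqref{eq:L}, put $r=\Re u$. Then $|\gamma(x,y+u)|\leq2\gamma(x,y+r)$, and
\begin{align*}
\frac{\gamma(x,y+r)^2}{\gamma(x,y)\,\gamma(x,y+2r)}=e^{(\psi(y)+\psi(y+2r)-2\psi(y+r))/\eps}\leq e^{|r|^2}\,.
\end{align*}
Combining these two bounds completes the proof.
\end{proof}

The potentials are bounded below by affine functions. Hence $\gamma$ belongs to $\cA_1$ as a function of either variable, uniformly when the other stays in a bounded subset of $\TT_1$.

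Let $\omega$ be the function given by Proposition~\ref{prop:transport} for $(\alpha,\alpha')=(\rho,\sigma)$ and $\delta=2^{-4}$. Then $\int\omega\dd\sigma\leq CD$. Set
\begin{align*}
p\defeq K[e^{-\omega}\sigma]\in\cA_1\,.
\end{align*}
For the reference source we have $K[\rho]\equiv1$. The next proposition is the substitute for this identity when the source is perturbed.

\begin{prop}\label{prop:step1}
We have $\int N_{2^{-4}}\,p\dd\nu\leq1$.
\end{prop}
\begin{proof}
Write $\delta=2^{-4}$ and $q(u)=e^{-|u|^2/\delta^2}$, and let $(X,Z)\sim\pi_\eps^{\rho,\nu}$. We abbreviate $L_u(X,Z)$ and $L'_v(X,Z)$ to $L_u$ and $L'_v$. By \eqref{eq:L}, for $u,v\in\TT_1$,
\begin{align}\label{eq:Lnorm}
\E[|L_u|^2\mid Z]\leq4e^{|u|^2}\,,\qquad\E[|L'_v|^2\mid X]\leq4e^{|v|^2}\,.
\end{align}
The $L^2$ version of \eqref{eq:cauchy2} then gives, for $u,v\in\TT_\delta$,
\begin{align}\label{eq:Lsmall}
q(u)^2\,\E[|L_u-1|^2\mid Z]\leq\tfrac14\,,\qquad q(v)^2\,\E[|L'_v-1|^2\mid X]\leq\tfrac14\,.
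\end{align}
We will also use the elementary bound $q(u)|u|e^{|u|^2}\leq\delta$.

We argue by duality. Let $u=u(z)\in\TT_\delta$ be measurable and take finitely many values. Let $F_0,F_1$ be bounded, compactly supported complex functions with $\int(|F_0|^2+|F_1|^2)\dd\nu\leq1$. Define $\Psi\in\cA_1$ by
\begin{align*}
\Psi(x)\defeq\int\Bigl\{F_0(z)\gamma(x,z)+F_1(z)\,q(u)\bigl(\gamma(x,z+u)-\gamma(x,z)\bigr)\Bigr\}\dd\nu(z)\,.
\end{align*}
We claim that $\int N_\delta\Psi\dd\rho\leq1$. With $u=u(Z)$, put
\begin{align*}
A\defeq F_0(Z)+F_1(Z)\,q(u)(L_u-1)\,,\qquad J\defeq F_1(Z)\,q(u)|u|e^{|u|^2/2}L_u\,.
\end{align*}
Then $\Psi(X)=\E[A\mid X]$. Since $\E[L_u\mid Z]=1$, the bounds \eqref{eq:Lnorm} and \eqref{eq:Lsmall} yield
\begin{align}\label{eq:AJ}
\E|A|^2+\E|J|^2\leq\E|F_0(Z)|^2+\bigl(\tfrac14+4\delta^2\bigr)\E|F_1(Z)|^2\leq1\,.
\end{align}
For $v\in\TT_\delta$, the identities \eqref{eq:product} and $\E[L'_v\mid X]=1$ give
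\begin{align*}
\Psi(X+v)-\Psi(X)&=\E\bigl[(L'_v-1)(A-\Psi(X))\mid X\bigr]\\
&\qquad+\E\bigl[L'_v\,F_1(Z)q(u)L_u\,(e^{\langle u,v\rangle/\eps}-1)\mid X\bigr]\,.
\end{align*}
Because $\eps\geq1$, we have $|e^{\langle u,v\rangle/\eps}-1|\leq|u||v|e^{(|u|^2+|v|^2)/2}$. Multiply the last display by $q(v)$ and apply Cauchy--Schwarz to each term. By \eqref{eq:Lnorm} and \eqref{eq:Lsmall},
\begin{align*}
[\Psi]_\delta(X)\leq\tfrac12\,\E\bigl[|A-\Psi(X)|^2\mid X\bigr]^{1/2}+2\delta\,\E\bigl[|J|^2\mid X\bigr]^{1/2}\,.
\end{align*}
It follows that
\begin{align*}
N_\delta\Psi(X)\leq|\Psi(X)|^2+\E\bigl[|A-\Psi(X)|^2+|J|^2\mid X\bigr]=\E\bigl[|A|^2+|J|^2\mid X\bigr]\,,
\end{align*}
and \eqref{eq:AJ} proves the claim.

By Cauchy--Schwarz, $\omega\geq0$ and \eqref{eq:transport1}, we deduce that $|\int\Psi e^{-\omega}\dd\sigma|\leq1$. In terms of $p$, this reads
\begin{align*}
\Bigl|\int\Bigl\{F_0(z)p(z)+F_1(z)\,q(u)\bigl(p(z+u)-p(z)\bigr)\Bigr\}\dd\nu(z)\Bigr|\leq1\,.
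\end{align*}
Taking the supremum over $F_0,F_1$ gives $\int\{p(z)^2+q(u)^2|p(z+u)-p(z)|^2\}\dd\nu(z)\leq1$. Finally, let $u(z)$ maximize the integrand among the first $j$ points of a dense sequence in $\TT_\delta$, and let $j\to\infty$ by monotone convergence.
\end{proof}

This proposition will give the upper bound on $\cR$. For the lower bound, we need a version of the Cauchy--Schwarz inequality $K[F\beta]^2\leq K[F^2\beta]\,K[\beta]$ that also controls the oscillation of $K[F\beta]$.

\begin{prop}\label{prop:step2}
Let $\beta$ be either $\rho$ or a nonzero, finitely supported positive measure. Let $F$ be a bounded positive function, and let $0<\delta\leq1$. Then $K[F\beta]\in\cA_1$, and on $\R^d$,
\begin{align*}
N_{\delta/32}\,K[F\beta]\leq K[F^2\beta]\,\bigl(N_\delta\,K[\beta]\bigr)^{1/2}\,.
\end{align*}
\end{prop}
\begin{proof}
The first claim is clear for finitely supported $\beta$. For $\beta=\rho$, the function $K[F\beta]$ is an entire function divided by the function $M$ from the proof of Lemma~\ref{lem:kernel}, and it is bounded by $2\sup F$ on $\TT_1$.

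Fix $y\in\R^d$. Both sides of the inequality are homogeneous of degree two in $\beta$, so we may rescale $\beta$ to have $K[\beta](y)=1$. Let $\E$ denote expectation under $\gamma(\cdot,y)\beta$, and put
\begin{align*}
s\defeq\bigl[K[\beta]\bigr]_\delta(y)\,,\qquad\lambda\defeq\sqrt{1+s^2}\,.
\end{align*}
By \eqref{eq:L}, for $u\in\TT_1$,
\begin{align*}
\E|L_u|^2\leq4e^{|u|^2}K[\beta](y+2\Re u)\leq4(1+s)\,e^{5|u|^2/\delta^2}\,.
\end{align*}
So the $L^2$ version of Lemma~\ref{lem:cauchy} applies to $u\mapsto L_u$, with $\delta/2$ in place of $\delta$ and $2\sqrt{1+s}$ in place of $s$. The scalar version applies to $u\mapsto K[\beta](y+u)-1$.

Let $\delta'=\delta/32$, fix $u\in\TT_{\delta'}$, and put $H=e^{-|u|^2/\delta'^2}(L_u-1)$. The two applications of \eqref{eq:cauchy2} give
\begin{align*}
\E|H|^2\leq\frac{1+s}4\leq\frac\lambda2\,,\qquad|\E H|^2\leq\frac{s^2}{64}\leq\frac{\lambda(\lambda-1)}2\,.
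\end{align*}
Let $S$ be the Gram matrix of the functions $1$ and $H$. These bounds show that $\lambda I-S$ has nonnegative diagonal entries and nonnegative determinant, so $S\preceq\lambda I$. Hence $|\E F|^2+|\E FH|^2\leq\lambda\,\E F^2$. Taking the supremum over $u$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
\emph{Upper bound.} Apply \eqref{eq:transport2} with $(\alpha,\alpha')=(\nu,\mu)$ and $\delta=2^{-4}$. By Jensen's inequality and Proposition~\ref{prop:step1},
\begin{align}\label{eq:logp}
\int\log N_{2^{-8}}\,p\dd\mu\leq\log\int N_{2^{-4}}\,p\dd\nu+CD\leq CD\,.
\end{align}
Since $p^2\leq N_{2^{-8}}\,p$, the choice $f=-\omega$ in \eqref{eq:Rdual} gives
\begin{align*}
\eps^{-1}\cR(\sigma,\mu)\leq\int\log p\dd\mu+\int\omega\dd\sigma\leq CD\,.
\end{align*}

\emph{Lower bound.} Let $\beta$ be $\rho$ or $e^{-\omega}\sigma$, so that $K[\beta]$ is $1$ or $p$. In both cases $\int\log N_{2^{-8}}K[\beta]\dd\mu\leq CD$, by \eqref{eq:logp}. Let $f$ be bounded. Apply \eqref{eq:transport2} with $(\alpha,\alpha')=(\mu,\nu)$ and $\delta=2^{-13}$, noting that $\delta/64=c$. Then apply Proposition~\ref{prop:step2} with $F=e^{f/2}$ and $\delta=2^{-8}$. This gives
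\begin{align}\label{eq:key}
\begin{split}
2\int\log K[e^{f/2}\beta]\dd\nu&\leq\int\log N_{2^{-13}}K[e^{f/2}\beta]\dd\mu+CD\\
&\leq\int\log K[e^f\beta]\dd\mu+CD\,.
\end{split}
\end{align}

First take $\beta=\rho$. By Jensen's inequality, the left side of \eqref{eq:key} is at least $\int f\dd\rho$. Thus $\int\log K[e^f\rho]\dd\mu-\int f\dd\rho\geq-CD$ for bounded $f$. Since $\mu$ has finite support, this extends to all $f\in L^1(\rho)$ by truncation. So $\eps^{-1}\cR(\rho,\mu)\geq-CD$, by \eqref{eq:Rdual}. Our assumptions are symmetric in the source and the target, and therefore also
\begin{align}\label{eq:onesided}
\eps^{-1}\cR(\sigma,\nu)\geq-CD\,.
\end{align}

Now take $\beta=e^{-\omega}\sigma$. By \eqref{eq:Rdual} and \eqref{eq:onesided}, the left side of \eqref{eq:key} is at least
\begin{align*}
2\eps^{-1}\cR(\sigma,\nu)+\int(f-2\omega)\dd\sigma\geq\int f\dd\sigma-CD\,.
\end{align*}
On the right side, $K[e^f\beta]\leq K[e^f\sigma]$. Hence $\int\log K[e^f\sigma]\dd\mu-\int f\dd\sigma\geq-CD$ for every function $f$ on the finite support of $\sigma$. By \eqref{eq:Rdual}, $\eps^{-1}\cR(\sigma,\mu)\geq-CD$.
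\end{proof}

We now return to general $\eps,a,b,\sigma,\mu$ and pass from the cost to the map.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $E$ denote the expression in parentheses in Theorem~\ref{thm:cost}. For a vector field $w\in L^2(\sigma)$, put $\sigma_w=(\mathrm{id}+w)_\sharp\sigma$. Since $\nabla^2\phi\preceq aI$,
\begin{align*}
\int\phi\dd\sigma_w\leq\int\phi\dd\sigma+\int\langle w,T_\eps^{\rho,\nu}\rangle\dd\sigma+\frac a2\|w\|_{L^2(\sigma)}^2\,.
\end{align*}
Together with \eqref{eq:convex}, this yields
\begin{align*}
\int\langle w,T_\eps^{\sigma,\mu}-T_\eps^{\rho,\nu}\rangle\dd\sigma\leq\cR(\sigma_w,\mu)-\cR(\sigma,\mu)+\frac a2\|w\|^2_{L^2(\sigma)}\,.
\end{align*}
For every $\ell$ we have $\sW_\ell(\sigma_w,\rho)\leq\|w\|_{L^2(\sigma)}+\sW_\ell(\sigma,\rho)$. Two applications of Theorem~\ref{thm:cost} therefore bound the right side by $C_1(a\|w\|_{L^2(\sigma)}^2+E)$, with $C_1$ universal. Choosing $w=(T_\eps^{\sigma,\mu}-T_\eps^{\rho,\nu})/(2C_1a)$ gives
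\begin{align*}
\|T_\eps^{\sigma,\mu}-T_\eps^{\rho,\nu}\|^2_{L^2(\sigma)}\leq4C_1^2\,aE\,,
\end{align*}
and the theorem follows on taking square roots.
\end{proof}

\section{Application: Approximation of entropic Brenier maps from discrete marginals}\label{sec:app}
We now measure the gain over \eqref{eq:dnp} for the two usual ways of making a marginal discrete, quadrature and sampling. In both cases Theorem~\ref{thm:main} reduces the problem to an estimate on $\sW_\ell$ in which entropic transport plays no part. These estimates use known techniques and are proved in Appendix~\ref{sec:appendix}.

\begin{prop}[Discrete approximation in $\sW_\ell$]\label{prop:discrete}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\mu$ and $\nu$ be carried by finitely many disjoint Borel sets of diameter at most $h$. Suppose that their restrictions to each set have the same moments of degree $0,\dots,m$. If $6dh^2\leq\ell^2$, then
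\begin{align*}
\sW_\ell(\mu,\nu)\leq4h\bigl(\sqrt d\,h/\ell\bigr)^m\,.
\end{align*}
\item Let $k\geq3$, and suppose that $\nu$ satisfies the following condition.
\begin{description}
\item[(S)] It is the image, under a $C^\infty$ map $\Theta:\R^k\to\R^d$, of a probability measure on a bounded connected Lipschitz domain $\Omega\subset\R^k$ whose density is bounded above and away from zero.
\end{description}
Then the empirical measure $\nu_n$ of $n$ independent samples satisfies
\begin{align*}
\E\,\sW_\ell^2(\nu_n,\nu)\lesssim\frac{1+\ell^{2-k}}n\,,
\end{align*}
with a constant depending only on $d$ and the data in \textbf{(S)}.
\end{enumerate}
\end{prop}

\begin{theorem}[Semi-discrete approximation]\label{thm:quadrature}
Let $\nu$ be supported in $B(0;R)$, let $0<\eps\leq R^2$, and let $0<\eta\leq1/2$. There is a probability measure $\mu$ with at most $C_d\bigl(R^2\eps^{-1}\log(1/\eta)\bigr)^d$ atoms, where $C_d$ depends only on $d$, such that
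\begin{align*}
\|T_\eps^{\rho,\mu}-T_\eps^{\rho,\nu}\|_{L^2(\rho)}\leq\eta R
\end{align*}
for every source $\rho$ supported in $B(0;R)$.
\end{theorem}
\begin{proof}
Take $\ell\asymp\eps/R$ as in Corollary~\ref{cor:bounded}, and put $h=\ell/(3\sqrt d)$. Partition the ball into $O_d((R^2/\eps)^d)$ Borel sets of diameter at most $h$. By Tchakaloff's theorem \citep{BT06}, the restriction of $\nu$ to each set has the same moments up to degree $m$ as a positive measure with at most $\binom{m+d}d$ atoms in that set. Let $\mu$ be the sum of these measures. By Corollary~\ref{cor:bounded} and Proposition~\ref{prop:discrete}(i), the error is at most $C(R^2/\eps)\,h\,3^{-m}\leq CR\,3^{-m}$. It suffices to take $m$ of order $\log(1/\eta)$.
\end{proof}

\begin{corollary}[Sampling]\label{cor:sampling}
Suppose that $\rho$ and $\nu$ both satisfy \textbf{(S)} with $k\geq3$, and let $\eps\leq1$. Then
\begin{align*}
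\E\|T_\eps^{\rho_n,\nu_n}-T_\eps^{\rho,\nu}\|^2_{L^2(\rho)}\lesssim\frac{\eps^{-k}}n\,.
\end{align*}
If moreover $(\rho,\nu)$ is $(\Lambda,\Lambda)$-regular with $\Lambda\geq1$, then
\begin{align*}
\E\|T_\eps^{\rho_n,\nu_n}-T_\eps^{\rho,\nu}\|^2_{L^2(\rho_n)}\lesssim\Lambda^{1+k/2}\,\frac{\eps^{1-k/2}}n\,.
\end{align*}
The constants depend only on $d$ and the data in \textbf{(S)}.
\end{corollary}
\begin{proof}
Both measures have bounded support. Insert Proposition~\ref{prop:discrete}(ii) into Corollary~\ref{cor:bounded} for the first bound, and into Theorem~\ref{thm:main} for the second.
\end{proof}

\begin{remark}
Related conclusions have been reached by arguments tailored to each problem. \citet{KL25} construct coresets of polylogarithmic size for the Sinkhorn divergence at fixed $\eps$. \citet{Str23} proves $1/n$ rates for entropic maps when just one of the marginals lies on a manifold. Here both kinds of result follow from a single deterministic stability bound. Neither can follow from a bound in $W_2$: if $\Theta$ in \textbf{(S)} is an embedding, every measure with $n$ atoms is at $W_2$ distance at least of order $n^{-1/k}$ from $\nu$.
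\end{remark}

\section{Conclusion}
The stability theorem of \citet{DNP24} remains true, up to a universal factor, when the Wasserstein distance is replaced by its smoothed version at the scale $\sqrt{\eps/b}$, and it extends to perturbations of both marginals. This scale is optimal in the class of $(a,b)$-regular pairs. Our example showing that the factor $d$ in \eqref{eq:defW} is necessary has an unbounded source, and we have not determined whether this factor can be removed for bounded measures.

\appendix
\section{Proof of the approximation bounds}\label{sec:appendix}
We use two published inequalities. The first is due to \citet[Theorem 1]{Pey18}. For $\alpha,\alpha'\in\cP_2$ with smooth positive densities,
\begin{align}\label{eq:peyre}
W_2(\alpha',\alpha)\leq2\sup\Bigl\{\int f\dd(\alpha'-\alpha):f\in C_c^\infty(\R^d),\ \int|\nabla f|^2\dd\alpha\leq1\Bigr\}\,.
\end{align}
In particular, $W_2^2(\alpha',\alpha)\leq4C_P\,\chi^2(\alpha'\|\alpha)$ if $\alpha$ has Poincar\'e constant $C_P$. The second is due to \citet[Theorem 1.2]{BGMZ18}. If $\nu$ is supported in a ball of radius $h$, then $\nu*g_t$ has Poincar\'e constant at most $te^{4h^2/t}$.

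\begin{proof}[Proof of Proposition~\ref{prop:discrete}]
(i) We use the moment comparison of \citet{WY20}; see also \citet{CNW22}. By convexity of $W_2^2$, it suffices to treat a single set. After a translation, $\nu$ has mean zero and both measures are supported in the closed ball of radius $h$ about the origin. Jensen's inequality gives $\nu*g_t\geq e^{-h^2/(2t)}g_t$. Hence
\begin{align*}
\chi^2(\mu*g_t\|\nu*g_t)&\leq e^{h^2/(2t)}\iint e^{\langle y,y'\rangle/t}\dd(\mu-\nu)(y)\dd(\mu-\nu)(y')\\
&\leq4e^{h^2/(2t)}\sum_{j>m}\frac{(h^2/t)^j}{j!}\leq4e^{3h^2/(2t)}\frac{(h^2/t)^{m+1}}{(m+1)!}\,,
\end{align*}
because the terms of degree at most $m$ in the exponential series integrate to zero. The two quoted inequalities now give $W^{(t)}(\mu,\nu)^2\leq16h^2e^{6h^2/t}(h^2/t)^m/m!$. With $r=\ell^2/(dt)\geq6h^2/t$, we conclude that
\begin{align*}
e^{-2r}\,W^{(t)}(\mu,\nu)^2\leq16h^2\Bigl(\frac{dh^2}{\ell^2}\Bigr)^m\,\frac{e^{-r}r^m}{m!}\leq16h^2\Bigl(\frac{dh^2}{\ell^2}\Bigr)^m\,.
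\end{align*}

(ii) We combine smoothing with a negative Sobolev estimate, in the manner of \citet{AST19} and \citet{NGK21}. Write $\nu=\Theta_\sharp\alpha$ and $\nu_n=\Theta_\sharp\alpha_n$, where $\alpha_n$ is an empirical measure of $\alpha$. Fix $t\leq1$ and $f\in C_c^\infty$ with $\int|\nabla f|^2\dd(\nu*g_t)\leq1$. To differentiate $f*g_t$, place one derivative on $f$ and the others on the Gaussian density. Cauchy--Schwarz then gives
\begin{align*}
\int|\nabla^j(f*g_t)|^2\dd\nu\lesssim t^{1-j}\qquad(1\leq j\leq k+1)\,.
\end{align*}
Let $H$ be the function $(f*g_t)\circ\Theta$ minus its average over $\Omega$. By the chain rule, the lower bound on the density of $\alpha$, and the Poincar\'e inequality on $\Omega$,
\begin{align*}
\|H\|^2_{H^1(\Omega)}+t^k\|H\|^2_{H^{k+1}(\Omega)}\lesssim1\,.
\end{align*}
The extension operator of \citet[Chapter VI]{Ste70} is bounded on both Sobolev spaces. After applying it and multiplying by a fixed cutoff, we may regard $H$ as a periodic function on a cube containing $\Omega$. Its coefficients in the Fourier basis $(e_j)_{j\in\mathbb Z^k}$ satisfy
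\begin{align*}
\sum_jw_j|\widehat H_j|^2\lesssim1\,,\qquad w_j\defeq(1+|j|^2)(1+t^k|j|^{2k})\,,
\end{align*}
and its Fourier series converges absolutely. Moreover, $\int f\dd(\nu_n*g_t-\nu*g_t)=\int H\dd(\alpha_n-\alpha)$. By \eqref{eq:peyre} and Cauchy--Schwarz,
\begin{align*}
\E\,W^{(t)}(\nu_n,\nu)^2\lesssim\sum_jw_j^{-1}\,\E\Bigl|\int e_j\dd(\alpha_n-\alpha)\Bigr|^2\lesssim\frac1n\sum_jw_j^{-1}\lesssim\frac{t^{1-k/2}}n\,.
\end{align*}
Since $\sW_\ell$ is nonincreasing in $\ell$, we may assume that $\ell\leq1$. Put $t_i=2^{-i}\ell^2/d$. Splitting the supremum in \eqref{eq:defW} at the points $t_i$ and using the monotonicity of $W^{(t)}$, we get
\begin{align*}
\sW_\ell^2\leq\bigl(W^{(t_0)}\bigr)^2+\sum_{i\geq1}e^{-2^i}\bigl(W^{(t_i)}\bigr)^2\,.
\end{align*}
Taking expectations gives $\E\,\sW_\ell^2(\nu_n,\nu)\lesssim\ell^{2-k}/n$.
\end{proof}

\end{document}
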